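# A Sharp Error Scaling Law for Time Synchronization among Randomly Walking Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a static network, the best linear estimate of a clock offset after $t$ rounds of noisy difference measurements has variance proportional to $R/t$, where $R$ is the effective resistance to the reference node. We determine what replaces this law when the nodes move. Nodes perform independent lazy symmetric random walks, with nonzero transition probabilities bounded below, on an arbitrary connected graph of $N$ cells. Their density $\lambda$ is fixed. Nodes sharing a cell obtain a measurement with independent zero-mean noise of variance $\sigma^2$. For $\log^3N\ll t\le N^{O(1)}$, the best linear unbiased estimator has variance
$$(1+o(1))\,\sigma^2\Big(\frac{2}{\lambda t}+\frac{3R}{\lambda^2t^2}\Big)$$
in probability, where $R$ is the resistance between the starting cells. For global time estimation with unknown skews, in the linear time-stamp model, the constants become $8$ and $165/8$. The effect of distance therefore decays as $t^{-2}$. For offsets on a ring, we show that algorithms built from convex averaging miss the optimum whenever $N\le t\ll N^{3/2}/\log N$. We also give a distributed algorithm with polylogarithmic memory, for nodes that know their cell, which attains the optimum on the ring for $N\log^{30}N\le t\le N^2$.

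**Index Terms:** Time synchronization, mobile networks, difference measurements, effective resistance, scaling laws, distributed estimation.

## I. Introduction

Scheduled communication and sleep cycles in a sensor network rely on a common time. Most nodes learn that time indirectly, from noisy comparisons between neighboring clocks, so errors accumulate with distance from the reference.

For static networks this accumulation is well understood. The optimal variance is an effective resistance [3], [4]. It grows linearly with distance in one dimension and logarithmically in two [5]; see also [6]. Repeating all measurements $t$ times divides the variance by $t$ and leaves its dependence on distance unchanged.

Much less is known for mobile networks. Liao and Barooah analyzed a Jacobi-type algorithm under Markovian switching and left its convergence rate open [2]. They then proposed DiSync, whose variance tends to zero, and the variant DiSync-I, designed to shorten its slow transient [1]. These are limit theorems for a fixed network. They do not say what accuracy a large mobile network can reach in a given time, or whether motion helps. Feinerman and Korman [7] obtained optimal estimators for meeting patterns in which the nodes that meet have independent histories. That condition fails under local motion, where the same nodes meet repeatedly.

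We answer the question for independent random walks, and make three contributions.

1. Theorem 1 gives the optimal variance, with its exact constants, on an arbitrary cell graph. It applies at any fixed density, including densities at which most nodes have no neighbor in a given round. Once $t$ is large compared with the time needed to flood a message, a distant node is asymptotically as accurate as one that starts next to the reference (Corollary 1). The walks need not have mixed.
2. Theorem 2 shows that on a ring, convex averaging cannot realize this gain, whatever gains and neighbor selection are used. It can lose a factor $N^{1-o(1)}$ in mean square error.
3. Theorem 3 gives an offset estimation algorithm for the ring that attains the optimum with polylogarithmic memory, in a time within polylogarithmic factors of the diameter.

The mechanism is simple to describe. Consider an error pattern that varies slowly along a ring, with slope $g$. Static neighbors see a discrepancy $g$. Walkers that meet after $t$ rounds started about $\sqrt t$ apart and see a discrepancy $g\sqrt t$, which carries $t$ times as much information. The difficulty is to show that no error pattern, even one adapted to the realized paths, escapes this effect.

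The closest earlier results concern graphs. Benjamini and Hermon [8] showed that the meeting graph of random walkers on a bounded-degree graph becomes connected in $O(\log^3N)$ rounds. We determine its resistances just beyond that time scale. Von Luxburg, Radl and Hein [9] showed that resistances in sufficiently well connected graphs are close to sums of inverse degrees. Our first term is of this kind, but we assume no spectral gap or Euclidean structure, and our second term can dominate the first. Grossglauser and Tse [11] found a benefit of mobility for throughput, and Olshevsky and Tsitsiklis [12] proved a lower bound for averaging on a static line. Our proof uses ideas from resistance-based sampling [13] and randomized vertex elimination [14], applied to whole trajectories.

## II. Problem formulation

There are $N\ge2$ cells and $n$ nodes, and $\lambda=n/N$. Node $i$ occupies cell $X_i(k)$ in round $k=0,\dots,t-1$. As in the analysis of [1], the nodes share the round index. Two nodes *meet* when they occupy the same cell.

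**Assumption 1.** The paths $X_i$ are independent Markov chains with uniform initial law. Their transition matrix $P$ is symmetric and irreducible, and $P(x,x)\ge1/5$ for all $x$.

The resistance metric of the cells, and its largest value over a single step, are
$$R(x,y)=(\mathbf 1_x-\mathbf 1_y)^T(I-P)^+(\mathbf 1_x-\mathbf 1_y),\qquad \varrho=\max_{P(x,y)>0}R(x,y).$$
If all nonzero entries of $P$ are at least $p_0$, then $\varrho\le1/p_0$.

Node $i$ has an unknown constant parameter $\theta_i\in\mathbb R^p$. The reference node $r$ has $\theta_r=0$.

**Assumption 2.** Nodes $i<j$ that meet in round $k$ can communicate, and both obtain
$$\zeta_{ij}(k)=-\zeta_{ji}(k)=\psi_k^T(\theta_i-\theta_j)+\xi_{ij}(k).$$
The noises are independent of each other and of the paths, with mean zero and variance $\sigma^2$.

We treat two cases together.

* **$p=1$ and $\psi_k=1$.** This is the difference measurement model of [1], where $\theta_i$ is an offset or a log-skew.
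* **$p=2$ and $\psi_k=\big(1,\,(k-\frac{t-1}2)/\sqrt{(t^2-1)/12}\big)^T$.** This is the linear time-stamp model. The deviation $\psi_k^T\theta_i$ of clock $i$ from global time is an unknown affine function of $k$. Estimating the current global time at node $u$ means estimating $\psi_{t-1}^T\theta_u$.

In both cases $1\le|\psi_k|\le2$ and $\sum_k\psi_k\psi_k^T=tI$.

Fix a node $u\ne r$ and a nonzero $v\in\mathbb R^p$. Let $V$ be the variance, given the paths, of the best linear unbiased estimator of $v^T\theta_u$ from all measurements. Set $V=\infty$ if there is no such estimator. For Gaussian noise, $V$ is the Cramér–Rao bound. By the Gauss–Markov theorem,
$$V=\sigma^2\sup_{\mathcal I(\theta)\le1}\big(v^T(\theta_u-\theta_r)\big)^2,\qquad 
\mathcal I(\theta)=\sum_k\ \sum_{i<j:\,X_i(k)=X_j(k)}\big(\psi_k^T(\theta_i-\theta_j)\big)^2. \tag{1}$$

## III. The scaling law

Define
$$Q=\frac1{t^3}\sum_{k,k'}|k-k'|\,(\psi_k^T\psi_{k'})\,\psi_k\psi_{k'}^T .$$
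With $f(s)=\sqrt3(2s-1)$, the integrals $\int_0^1\!\int_0^1|s-s'|\,(f(s)f(s'))^j\,ds\,ds'$ equal $1/3$, $-1/5$ and $3/7$ for $j=0,1,2$. Hence $Q=1/3+O(1/t)$ for $p=1$. For $p=2$, reflection symmetry removes the off-diagonal entries, and $Q=\operatorname{diag}(2/15,\,8/35)+O(1/t)$.

Put
$$W=nNt,\qquad \Lambda=\log W,\qquad \varepsilon=\Big(\frac{\Lambda^3}{\lambda^2t}\Big)^{1/4}+\Big(\frac\Lambda n\Big)^{1/2}+\frac1t .$$

**Theorem 1.** *Under Assumptions 1 and 2, there are $C,\varepsilon_0>0$, depending only on an upper bound for $\varrho$, with the following property. Condition on $X_u(0)=x$ and $X_r(0)=y$, and let*
$$V^*=\sigma^2\Big(\frac{2|v|^2}{\lambda t}+v^TQ^{-1}v\,\frac{R(x,y)}{\lambda^2t^2}\Big). \tag{2}$$
*If $\varepsilon\le\varepsilon_0$, then*
$$\Pr\big(V>(1+C\varepsilon)V^*\big)\le W^{-2},\qquad E\,\big|V^*/V-1\big|\le C\varepsilon .$$
*The same holds if the reference node stays at $y$.*

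Up to a factor $1+O(1/t)$, formula (2) gives
$$\sigma^2\Big(\frac2{\lambda t}+\frac{3R}{\lambda^2t^2}\Big)\ \text{ for an offset},\qquad
\sigma^2\Big(\frac8{\lambda t}+\frac{165}{8}\,\frac{R}{\lambda^2t^2}\Big)\ \text{ for the global time}.$$
At fixed density, $\varepsilon\to0$ whenever $\log^3N\ll t\le N^{O(1)}$. The first term in (2) reflects only that $u$ and $r$ each take about $\lambda t$ measurements. The rest of the network enters through the second term.

**Corollary 1.** *Fix $\lambda$ and a bound on $\varrho$, and let $N\to\infty$ with $\varepsilon\to0$. Suppose that, with probability tending to one, flooding carries a message from every node to every other within $F=o(t)$ rounds. Then a distributed protocol with unrestricted messages has, in probability, variance $(2+o(1))\sigma^2/(\lambda t)$ for the offset of $u$ when $p=1$, and $(8+o(1))\sigma^2/(\lambda t)$ for its global time when $p=2$. No linear unbiased estimator has a smaller leading constant.*

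*Proof.* The nodes flood all measurements. By stationarity, $u$ finally holds those of the first $t-F$ rounds, with probability tending to one. Messages and nodes move at most one step per round, so $R(X_u(0),X_r(0))\le2\varrho F=o(t)$ with probability tending to one. Apply Theorem 1 with horizons $t-F$ and $t$. ∎

For example, consider the square grid with probability $1/5$ of moving to each neighbor, and $\lambda\le1/2$. There $F=\sqrt N\log^{O(1)}N$ by [10, Corollary 2], whereas the walks need order $N$ rounds to mix.

## IV. Analysis of the optimal estimator

We normalize $\sigma=|v|=1$. In this section, $C$ and $c$ are positive constants that depend only on the bound for $\varrho$ and may change from line to line. We take $\varepsilon_0$ small, so that $n$ and $t$ are large and $cI\preceq Q\preceq CI$. For a large constant $C_0$, let
$$\kappa=C_0\big(\sqrt{t\Lambda}+t/N\big),\qquad \delta=\frac{\kappa}{\lambda t}.$$
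Then $N\kappa/t=n\delta\ge1$ and $\sqrt{\delta\Lambda}\le C\varepsilon$.

The proof uses five lemmas. We first solve the problem for a continuum of walkers, and then replace the continuum by finite samples.

### A. Probabilistic estimates

**Lemma 1.** *We have $P^k(x,y)\le2/N+C/\sqrt{k+1}$. Moreover, fix any sequence of $t$ cells. Except with probability $W^{-100}$, a walker with any starting cell meets this sequence at most $\kappa$ times and satisfies $R(X(k),X(0))\le\kappa$ for all $k<t$.*

*Proof.* Let $h=P^{2k}\mathbf 1_x$ and $a=h(x)=|P^k\mathbf 1_x|^2$. The spectrum of $P$ lies in $[-3/5,1]$, where $(1-q)q^{2k}\le C/(k+1)$. Thus $h^T(I-P)h\le Ca/(k+1)$.

Suppose $a>2/N$. Fewer than $2/a<N$ cells have $h>a/2$, so some cell $z$ within $2/a$ steps of $x$ has $h(z)\le a/2$. Therefore
$$a^2/4\le R(x,z)\,h^T(I-P)h\le C/(k+1).$$
Cauchy–Schwarz extends the bound to off-diagonal entries. Odd times follow because $\max_{x,y}P^k(x,y)$ is nonincreasing in $k$.

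Let $Y$ count the meetings in a block of $b$ rounds. Summing over ordered meeting times gives, conditionally on any past,
$$EY^j\le j!\,G^j,\qquad G=C(\sqrt b+b/N). \tag{3}$$
Hence $Ee^{Y/(2G)}\le2$. If $t\ge\Lambda$, multiply this bound over the at most $\Lambda+1$ blocks of length $\lceil t/\Lambda\rceil$ and apply Markov's inequality. If $t<\Lambda$, then $\kappa\ge t$ and there is nothing to prove.

For the displacement, let $d$ be graph distance. Use $R\le\varrho d$, the Carne–Varopoulos bound $P^k(x,y)\le2e^{-d(x,y)^2/(2k)}$ [16], and a union bound over $k$ and $y$. ∎

**Lemma 2.** *Let $Z_1,\dots,Z_m$ be i.i.d. positive semidefinite forms with mean $S$, on a space of dimension at most $W^6$. Suppose that $Z_j\preceq W^5S$ always, and that $Z_j\preceq C\delta mS$ except with probability $\pi\le W^{-10}$. Then $m^{-1}\sum_jZ_j$ lies between $(1-C\varepsilon)S$ and $(1+C\varepsilon)S$, except with probability $m\pi+W^{-100}$.*

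*Proof.* We use the matrix Chernoff inequality [15]. Suppose independent positive semidefinite $d\times d$ matrices have norm at most $B$, and the mean of their sum has spectrum in $[a,b]$ with $a\ge1/2$. Then, for $0<\eta\le1$, the sum has spectrum in $[(1-\eta)a,(1+\eta)b]$, except with probability $2de^{-\eta^2/(6B)}$.

Factor out the kernel of $S$ and normalize $S=I$. Replace each exceptional $Z_j$ by zero, which changes its mean by at most $W^{-5}\le\varepsilon$. Apply the inequality to the matrices $Z_j/m$, with $B=C\delta$ and $\eta$ a large multiple of $\sqrt{\delta\Lambda}$. ∎

### B. Networks of paths

A *population* $\alpha$ is a finite list of paths with positive weights $\alpha_i$ summing to one. The population $\mu$ consists of all possible paths, weighted by their stationary probabilities. We also use the population $\mathcal H$ of *hubs*. These are the pairs $(z,k)$ of a cell and a round, each with weight $1/(Nt)$. The *home* $x_i$ of a path is its starting cell, and the home of a hub is its cell.

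Define symmetric conductances by
$$K_{ij}=\frac Nt\sum_{k:\,X_i(k)=X_j(k)}\psi_k\psi_k^T\quad\text{for two paths},$$
$$K_{ij}=N\,1\{X_j(k)=z\}\,\psi_k\psi_k^T\quad\text{for a hub } i=(z,k)\text{ and a path } j.$$
The degree of $j$ with respect to $\alpha$ is $D_j^\alpha=\sum_i\alpha_iK_{ij}$. Every path $j$ has $D_j^\mu=D_j^{\mathcal H}=I$.

The energy between two populations is
$$\mathcal E_{\alpha\beta}(\theta,\theta')=\sum_{i,j}\alpha_i\beta_j(\theta_i-\theta'_j)^TK_{ij}(\theta_i-\theta'_j).$$
Eliminating the second population leaves a form on the first:
$$S_{\alpha\beta}(\theta)=\min_{\theta'}\mathcal E_{\alpha\beta}(\theta,\theta')=\sum_j\beta_jZ_j(\theta),\qquad 
Z_j(\theta)=\min_a\sum_i\alpha_i(\theta_i-a)^TK_{ij}(\theta_i-a). \tag{4}$$

A *source* on $\alpha$ is a family of charges $b_i\in\mathbb R^p$ with sum zero. The charge at a hub $(z,k)$ must be a multiple of $\psi_k$. With $\Gamma(z)=((I-P)^+)^{1/2}\mathbf 1_z$, put
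$$\|b\|_S=\sup_{S(\theta)\le1}\langle b,\theta\rangle,\qquad \|b\|_\alpha^2=\sum_i\frac{|b_i|^2}{\alpha_i},\qquad \|b\|_1=\sum_i|b_i|,$$
$$[b]=\Big|\sum_i\Gamma(x_i)\otimes Q^{-1/2}b_i\Big| .$$
Moving a charge $w$ from home $z$ to home $z'$ changes $[b]$ by at most $C|w|\sqrt{R(z,z')}$.

We say that a form $S$ on $\alpha$ *satisfies $\mathsf B(g)$* if every source obeys
$$\|b\|_S\le g\sqrt{N/t}\;[b]+C\big(\|b\|_\alpha+\sqrt{n\delta}\,\|b\|_1\big).$$
We track $g$ precisely. The constant $C$ will be enlarged only a bounded number of times.

**Lemma 3.** *The form $S_{\mathcal H\mu}$ satisfies $\mathsf B(1)$.*

*Proof.* Put $\phi(z,k)=\psi_k^T\theta_{(z,k)}$. Expand $\phi(z,k)=\sum_lh_l(z)a_l(k)$ in orthonormal eigenvectors $h_l$ of $P$, with eigenvalues $q_l$.

Let $U$ be the $t\times p$ matrix with rows $\psi_k^T/\sqrt t$, and let $\Pi=UU^T$. Let $T_q=(q^{|k-k'|})_{k,k'}$, which is positive semidefinite with unit diagonal for $|q|\le1$. Write $\circ$ for the entrywise product. Since $E[h_l(X(k))h_{l'}(X(k'))]=1\{l=l'\}\,q_l^{|k-k'|}/N$, we have
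$$S_{\mathcal H\mu}=\frac1t\,E\min_a\sum_k\big(\phi(X(k),k)-\psi_k^Ta\big)^2=\frac1{Nt}\sum_la_l^TM_{q_l}a_l, \tag{5}$$
where $M_q=(I-\Pi)\circ T_q$.

Put $s=(1-q)t$. We can write $M_q=I-\Pi+\Phi$ with $\Phi_{kk'}=\Pi_{kk'}(1-q^{|k-k'|})$. For $s\le1$, the bound $|\Pi_{kk'}|\le4/t$ gives $\|\Phi\|\le4s$ and $U^T\Phi U=sQ+O(s^2)$. Also $M_q=I-\Pi\circ T_q\preceq I$ by the Schur product theorem. Thus, for all $s$,
$$U^TM_qU\preceq sQ+C\min(s^2,1)\,I. \tag{6}$$

Next let $0<s\le s_0$, a small constant. For $a=Uw+w'$ with $U^Tw'=0$,
$$a^TM_qa\ge(1-4s)|w'|^2-8s|w||w'|+s\,w^TQw-Cs^2|w|^2\ge\tfrac12|w'|^2+s(1-Cs)\,w^TQw .$$
Inverting gives
$$M_q^{-1}\preceq CI+s^{-1}UQ^{-1}U^T. \tag{7}$$
For $s>s_0$, put $q_0=1-s_0/t$, so that $|q|\le q_0$. Then $M_q=M_{q_0}\circ T_{q/q_0}\succeq cI$, again by the Schur product theorem. So (7) holds for every eigenvalue $q<1$.

Write a source as $b_{(z,k)}=\psi_k\sum_lh_l(z)f_l(k)$. For the eigenvalue $1$, we have $M_1=I-\Pi$, and $U^Tf_l=0$ because the total charge is zero. Therefore (5) and (7) give
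$$\|b\|^2_{S_{\mathcal H\mu}}=Nt\sum_lf_l^TM_{q_l}^+f_l\le C\|b\|_{\mathcal H}^2+\frac Nt[b]^2 .\qquad∎$$

**Lemma 4 (sampling).** *Suppose that $\alpha$ has at most $W^5$ members and that $S_{\alpha\nu}$ satisfies $\mathsf B(2)$. Let $\beta$ consist of $m\ge n/3$ independent paths from $\nu$, with equal weights. Suppose that, except with probability $\pi\le W^{-10}$, a path $j$ drawn from $\nu$ satisfies*
$$\max_{i\in\alpha}\|K_{ij}\|\le C\delta m,\qquad R(x_i,x_j)\le2\kappa\ \text{ if }K_{ij}\ne0,\qquad \tfrac12I\preceq D^\alpha_j\preceq2I. \tag{8}$$
*Then $S_{\alpha\beta}\succeq(1-C\varepsilon)S_{\alpha\nu}$, except with probability $m\pi+W^{-100}$.*

*Proof.* Write $S=S_{\alpha\nu}$. Fix $j$ and $\theta$, let $a$ be a minimizer in (4), and set $b_i=\alpha_iK_{ij}(\theta_i-a)$. This is a source, and $\langle b,\theta\rangle=Z_j(\theta)$. Moreover,
$$\|b\|_\alpha^2\le\max_i\|K_{ij}\|\,Z_j(\theta),\qquad \|b\|_1^2\le\operatorname{tr}(D_j^\alpha)\,Z_j(\theta),$$
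the latter by Cauchy–Schwarz.

Suppose (8) holds. Moving all charges to $x_j$, where they cancel, shows that $[b]\le C\sqrt\kappa\,\|b\|_1$. Since $N\kappa/t=n\delta$, property $\mathsf B(2)$ yields
$$Z_j(\theta)^2\le\|b\|_S^2\,S(\theta)\le C\delta m\,Z_j(\theta)\,S(\theta).$$
Thus $Z_j\preceq C\delta mS$. For an arbitrary path, the same computation with $\|K_{ij}\|\le4N$ and $R\le\varrho N$ gives $Z_j\preceq W^5S$. Now apply Lemma 2. ∎

**Lemma 5 (changing sides).** *Suppose that every $j\in\beta$ satisfies the last two conditions in (8), and that $D_i^\beta\preceq CI$ for all $i\in\alpha$. Let $S_0\succeq0$ be a form on $\alpha$. If $S_{\alpha\beta}+S_0$ satisfies $\mathsf B(g)$ with $g\le2$, then so does the form*
$$S'(\theta')=\min_\theta\big(\mathcal E_{\alpha\beta}(\theta,\theta')+S_0(\theta)\big)\quad\text{on }\beta .$$

*Proof.* Write $D_j=D_j^\alpha$ and $a_j=D_j^{-1}\sum_i\alpha_iK_{ij}\theta_i$. Completing the square gives
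$$\mathcal E_{\alpha\beta}(\theta,\theta')=S_{\alpha\beta}(\theta)+\sum_j\beta_j(\theta_j'-a_j)^TD_j(\theta'_j-a_j).$$
Hence every source $b$ on $\beta$ satisfies
$$\|b\|_{S'}^2=\sum_j\frac{b_j^TD_j^{-1}b_j}{\beta_j}+\|b'\|^2_{S_{\alpha\beta}+S_0},\qquad b_i'=\alpha_i\sum_jK_{ij}D_j^{-1}b_j. \tag{9}$$
The first term is at most $2\|b\|_\beta^2$.

In forming $b'$, each $b_j$ is split into pieces with sum $b_j$ and total length at most $C|b_j|$. Each piece moves a resistance distance at most $2\kappa$. So $b'$ is a source, and
$$\|b'\|_1\le C\|b\|_1,\qquad [b']\le[b]+C\sqrt\kappa\,\|b\|_1. \tag{10}$$
Finally, Cauchy–Schwarz gives, for every $\theta$,
$$\langle b',\theta\rangle^2\le\Big(\sum_i\alpha_i\theta_i^TD_i^\beta\theta_i\Big)\Big(\sum_j b_j^TD_j^{-1}b_j/\beta_j\Big).$$
Thus $\|b'\|_\alpha\le C\|b\|_\beta$. Apply $\mathsf B(g)$ to $b'$ in (9). ∎

### C. Proof of Theorem 1: upper bound

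Let $m=\lfloor(n-2)/2\rfloor$. Form three equally weighted populations:

* $\gamma$, an auxiliary sample of $W^5$ independent paths from $\mu$;
* $\beta$, a sample of $m$ further independent paths from $\mu$;
* $\alpha$, a sample of $m$ independent draws from the list $\gamma$.

By Lemmas 1 and 2 and a union bound, the following statements hold except with probability $W^{-80}$.

* All these paths, and those of $u$ and $r$, stay within resistance $\kappa$ of their homes.
* For $i\in\gamma\cup\{u,r\}$ and $j\in\beta$, we have $\|K_{ij}\|\le4n\delta$, and both $D_i^\beta$ and $D_j^\gamma$ lie between $(1\pm C\varepsilon)I$.
* A fraction $(1\pm C\varepsilon)/N$ of $\gamma$ passes through each hub.

Below, $g$ denotes a number of the form $(1+C\varepsilon)/\sqrt2$.

*Step 1: $S_{\gamma\mu}$ satisfies $\mathsf B(g)$.* Hub conductances have norm at most $4N\le C\delta W^5$. So Lemmas 3 and 4, with $\pi=W^{-100}$, give $S_{\mathcal H\gamma}\succeq(1-C\varepsilon)S_{\mathcal H\mu}$.

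Given $\theta'$ on $\mu$, let $\varphi_{(z,k)}$ be its conditional mean over the paths through $(z,k)$. Let $\operatorname{var}(z,k)$ be the corresponding conditional variance of $\psi_k^T\theta'$. Then
$$\begin{aligned}\mathcal E_{\gamma\mu}(\theta,\theta')&=\frac1t\sum_{z,k}\ \sum_{i:\,X_i(k)=z}\gamma_i\Big[\big(\psi_k^T(\theta_i-\varphi_{(z,k)})\big)^2+\operatorname{var}(z,k)\Big]\\
&\ge\mathcal E_{\mathcal H\gamma}(\varphi,\theta)+(1-C\varepsilon)\,\mathcal E_{\mathcal H\mu}(\varphi,\theta').\end{aligned}$$
Put $S_0=(1-C\varepsilon)S_{\mathcal H\mu}$. The form $S_{\mathcal H\gamma}+S_0$ dominates $2(1-C\varepsilon)S_{\mathcal H\mu}$, so it satisfies $\mathsf B(g)$. By the display, $S_{\gamma\mu}$ dominates the form $S'$ of Lemma 5. This proves the claim.

*Step 2: $S_{\beta\alpha}$ satisfies $\mathsf B(g)$.* By Markov's inequality, for all $\gamma$ outside a set of probability $W^{-70}$, a fresh path from $\mu$ violates (8) relative to $\gamma$ with probability at most $W^{-10}$. Lemma 4 then shows that $S_{\gamma\beta}$ satisfies $\mathsf B(g)$. By Lemma 5 with $S_0=0$, so does $S_{\beta\gamma}$. Every member of $\gamma$ satisfies (8) relative to $\beta$, so Lemma 4 with $\pi=0$ gives the claim.

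The total failure probability is at most $W^{-8}$. The draws forming $\alpha$ have distinct indices with probability at least $1-m^2/W^5$. Given that event, $\alpha$ and $\beta$ are $2m$ independent walkers. So the conclusions about $\alpha$, $\beta$, $u$ and $r$ hold, except with probability $W^{-3}$, for any fixed pair of disjoint $m$-sets of actual nodes other than $u$ and $r$.

*Step 3: an estimator from half of the measurements.* Add $u$ and $r$ to $\alpha$, each with weight $1/m$. This only increases $S_{\beta\alpha}$, and identity (9) does not require normalized weights. Keep only the measurements between this enlarged set and $\beta$. Their information form is $tm^2/N$ times the energy $\mathcal E$.

Place charges $v$ at $u$ and $-v$ at $r$, and transfer them to $\beta$ by (9). The first term of (9) is at most $2m(1+C\varepsilon)$. By (10) and $\|K_{ij}\|\le4n\delta$, the transferred source satisfies
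$$\|b'\|_1\le C,\qquad\|b'\|_\beta^2\le Cn\delta,\qquad[b']\le\sqrt{R(x,y)\,v^TQ^{-1}v}+C\sqrt\kappa .$$
So these measurements yield an unbiased estimator with variance at most
$$\frac N{tm^2}\Big[2m(1+C\varepsilon)+\Big(g\sqrt{\tfrac Nt R(x,y)\,v^TQ^{-1}v}+C\sqrt{n\delta}\Big)^2\Big]\le2(1+C\varepsilon)V^*. \tag{11}$$
Here we used $m=n/2-O(1)$ and $\sqrt\delta\le C\varepsilon$.

*Step 4: removing the factor two.* By Markov's inequality, except with probability $nW^{-3}\le W^{-2}$, the paths are such that (11) holds for all but a fraction $1/n$ of the pairs of $m$-sets. Choose one of these good pairs uniformly. Let $f_e$ be the coefficient of measurement $e$ in the resulting estimator.

Each measurement is kept with probability at most $1/2+C/n$. Hence $(Ef_e)^2\le(1/2+C/n)Ef_e^2$, where the expectation is over the choice of the pair. The estimator with coefficients $Ef_e$ is unbiased. Summing over $e$ bounds its variance by $(1+C\varepsilon)V^*$. This proves the first assertion of the theorem.

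### D. Proof of Theorem 1: lower bound

We exhibit a test vector in (1). Let
$$h=(I-P)^+(\mathbf 1_x-\mathbf 1_y),\qquad a=\frac{Q^{-1}v}{(\lambda t)^2},\qquad \phi(z,k)=h(z)\,\psi_k^Ta.$$
Reciprocity and the maximum principle give $|h(z)-h(z')|\le R(z,z')$. Define
$$\theta_u=h(x)a+\frac v{\lambda t},\qquad\theta_r=h(y)a-\frac v{\lambda t},\qquad\theta_j=\frac1t\sum_k\psi_k\,\phi(X_j(k),k)\quad(j\ne u,r).$$
Then $v^T(\theta_u-\theta_r)=V^*$, so (1) gives $V^*/V\le\mathcal I(\theta)/V^*$. We now bound $E\mathcal I(\theta)$.

*Meetings not involving $u$ or $r$.* Two walkers conditioned to pass through the same hub are i.i.d. Their expected squared discrepancy is twice a conditional variance, which is at most twice the conditional mean square distance to $\phi$. Also, $\theta_j$ is the least squares fit in (5). The expected contribution of these meetings is therefore at most $n^2t/N$ times the value of (5) at $\phi$.

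Let $e_l$ be the coefficients of $\mathbf 1_x-\mathbf 1_y$ in the eigenbasis, and let $s_l=(1-q_l)t$. For this $\phi$ we have $a_l=(te_l/s_l)\sqrt t\,Ua$ when $q_l<1$, and the constant mode vanishes. By (6), the contribution is at most
$$\frac{R(x,y)\,v^TQ^{-1}v}{\lambda^2t^2}+\frac C{\lambda^2t}\sum_le_l^2\min(1,s_l^{-2}).$$
Since $\min(1,s_l^{-2})\le(C/t)\sum_{k<t}q_l^{2k}$, Lemma 1 bounds the last term by
$$\frac C{\lambda^2t^2}\sum_{k<t}|P^k(\mathbf 1_x-\mathbf 1_y)|^2\le\frac{C\delta}{\lambda t}.$$

*Meetings involving $u$ or $r$.* We may assume that all nodes stay within resistance $\kappa$ of their homes, and that $u$ meets $r$ at most $\kappa$ times. The complementary event has probability at most $W^{-98}$, and $\mathcal I(\theta)\le CW^2/(\lambda t)$ always, so its contribution is negligible.

If $j\ne r$ meets $u$, then $\theta_u-\theta_j=(v+O(\delta))/(\lambda t)$. The expected number of such meetings is at most $\lambda$ in each round, so they contribute at most $(1+C\delta)/(\lambda t)$. The same holds for $r$. If $u$ meets $r$, then $R(x,y)\le2\kappa$ and $|\theta_u-\theta_r|\le C/(\lambda t)$. Those meetings contribute at most $C\delta/(\lambda t)$.

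Altogether $E\mathcal I(\theta)\le(1+C\delta)V^*$, so $Y=V^*/V$ has $EY\le1+C\varepsilon$. The upper bound gives $E(1-Y)_+\le C\varepsilon$. Hence
$$E|Y-1|=E(Y-1)+2E(1-Y)_+\le C\varepsilon .$$

Throughout, we used only that the path of $r$ is independent of the others and stays within resistance $\kappa$ of $y$. A static reference is therefore covered as well. ∎

## V. Slow convergence of averaging algorithms

In Sections V and VI, the cells form a ring with $P(x,x)=1/2$ and $P(x,x\pm1)=1/4$. We take $p=1$, fix $\lambda$, let $N\to\infty$, and write $L=\log N$. Constants may depend on $\lambda$. "With high probability" means with probability tending to one over the paths. Since $R\le N$, Theorem 1 gives optimal variance $(2+o(1))\sigma^2/(\lambda t)$ for $N\ll t\le N^2$.

In an *averaging algorithm*, each node keeps any number of registers, all initially zero. In every round, each register of node $i$ is replaced by a convex combination of two kinds of values:

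* the registers of $i$;
* the values $\hat\theta_j+\zeta_{ij}(k)$, where $\hat\theta_j$ is a register of a current neighbor $j$.

The weights may depend on all paths, including their future, but not on the measured values. The output is one of the registers.

This class contains the Jacobi-type algorithm of [2]. It contains DiSync and DiSync-I [1], with any switching times, whenever the gain times the number of neighbors used is at most one. It also contains time averages of their iterates.

**Theorem 2.** *Let $N\le t\le N^{3/2}$, and let $u$ start at distance at least $N/4$ from $r$. Suppose $\theta_i=\sigma$ for all $i\ne r$. With high probability, every averaging algorithm has mean square error at least*
$$c\,\sigma^2\frac{N^3}{t^3L^2}$$
*at node $u$ after $t$ rounds.*

This is much larger than the optimum whenever $t\ll N^{3/2}/L$. The reason is that positive weights must carry the reference value across the ring. Doing so quickly requires many hand-offs, and each one adds noise.

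*Proof.* Unroll the recursion backwards from the output. Let $\pi_k(i)$ be the total weight on the registers of node $i$ just before round $k$. This is a probability vector, and $\pi_t$ is concentrated on $u$. Let $f_e$ be the coefficient of measurement $e$ in the output. It is the net weight passed between the two nodes of that meeting, so
$$\|\pi_k-\pi_{k+1}\|_1\le2\sum_{e\text{ in round }k}|f_e|.$$
The mean square error is $\sigma^2(1-\pi_0(r))^2+\sigma^2\sum_ef_e^2$. We may therefore assume $\pi_0(r)\ge1/2$.

Let $d_k(i)$ be the distance from $X_i(k)$ to $X_u(t-1)$. Weight passes only within cells, so $\langle\pi_k-\pi_{k+1},d_k\rangle=0$. In particular, $\langle\pi_{t-1},d_{t-1}\rangle=0$. With high probability $u$ moves less than $N/8$, and then $\langle\pi_0,d_0\rangle\ge N/16$.

Let $B=\lceil C_1t^2L/N^2\rceil\le t$, with $C_1$ a large constant. With high probability, no node moves farther than $D=C\sqrt{BL}$ within any $B$ rounds, where $C$ does not depend on $C_1$. For $k_0<k_1\le k_0+B$,
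$$\begin{aligned}\langle\pi_{k_0},d_{k_0}\rangle-\langle\pi_{k_1},d_{k_1}\rangle
&=\langle\pi_{k_1},d_{k_0}-d_{k_1}\rangle+\sum_{k=k_0}^{k_1-1}\langle\pi_k-\pi_{k+1},d_{k_0}-d_k\rangle\\
&\le D\Big(1+2\sum_{e\text{ in rounds }[k_0,k_1)}|f_e|\Big).\end{aligned}$$
Summing over at most $2t/B$ blocks gives
$$N/16\le2Dt/B+2D\sum_e|f_e|.$$
For large $C_1$, the first term on the right is at most $N/32$. Hence $\sum_e|f_e|\ge cN^2/(tL)$. By Lemmas 1 and 2, there are at most $CNt$ measurements with high probability. Cauchy–Schwarz gives $\sum_ef_e^2\ge cN^3/(t^3L^2)$. ∎

## VI. Attaining the optimum with small memory

**Theorem 3.** *On the ring, let $NL^{30}\le t\le N^2$ and $|\theta_i|\le N^{10}\sigma$. Suppose the nodes have distinct identifiers and know $N$, $t$ and their current cell. There is a distributed algorithm in which, with high probability:*

* *each node stores, and sends at each meeting, $O(L^{11})$ numbers;*
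* *every node has mean square error at most $(2+o(1))\sigma^2/(\lambda t)$ after $t$ rounds.*

At $t=\lceil NL^{30}\rceil$, this improves on every averaging algorithm by a factor $N^{1-o(1)}$ in the setting of Theorem 2.

The algorithm builds a virtual clock on each of many overlapping arcs. It then adds up the differences between adjacent virtual clocks. These subtractions take it outside the class of Section V. Overlapping subgraphs were used for static networks in [17].

### A. The algorithm

Put
$$\ell=\lfloor\sqrt t/L^6\rfloor,\qquad \tau=\ell^2,\qquad J=\lceil L^3\rceil,\qquad F=\lceil\sqrt t\,L^5\rceil.$$
Cut the ring into segments with lengths between $\ell$ and $2\ell$. Let the arc $I_a$ consist of segments $a-1$, $a$ and $a+1$. An average over an empty set is taken to be zero.

1. **Virtual clocks.** Run stages $s=0,\dots,J$ of $\tau$ rounds each. The *residents* $\mathcal R_a^s$ are the nodes that stay in $I_a$ throughout stage $s$. Residents of stage $0$ set $y_i^{a,0}=0$. For $s\ge1$, node $i\in\mathcal R_a^s$ sets $y_i^{a,s}$ to the average of $y_j^{a,s-1}+\zeta_{ij}$ over its meetings in stage $s$ with nodes $j\in\mathcal R_a^{s-1}$.
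2. **Linking.** Let $\Delta_a$ be the average of $y_i^{a+1,J}-y_i^{a,J}$ over $i\in\mathcal R_a^J\cap\mathcal R_{a+1}^J$. Each resident of stage $J$, called a *beacon*, takes the first arc $a$ of which it is a resident and sets $z_i=y_i^{a,J}-\sum_{a'<a}\Delta_{a'}$.
3. **Spreading.** For $\tau$ rounds, every node $i$ averages $z_j+\zeta_{ij}$ over its meetings with beacons. The result is $z_i'$.
4. **Refining.** Until $\lceil NL^4\rceil$ rounds remain, every node $i$ averages $z'_j+\zeta_{ij}$ over all its meetings. The result is $z''_i$.
5. **Anchoring.** The reference floods $z_r''$, and node $u$ outputs $z_u''-z_r''$.

Phase 2 uses flooding in slots of $F$ rounds. Relayed messages are erased at the end of each slot.

In each of the first $\lceil\ell\sqrt L\rceil$ slots, every node with an unreported term of some $\Delta_a$ floods that term. For each $a$, relays retain only the term with the least identifier. At the end of the slot, the residents of arcs $a$ and $a+1$ add this term to a running sum, and its sender marks it as reported.

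The partial sums $\sum_{a'<a}\Delta_{a'}$ are then passed from the residents of one arc to those of the next, using one slot per arc.

### B. Analysis

The proof of Theorem 3 uses two lemmas.

**Lemma 6.** *Fix $d$ with $\sqrt N\le d\le N^2$. With high probability, for all rounds $k\le N^2$ and all nodes $i,j$ within distance $d$ in round $k$, a message flooded by $i$ in that round reaches $j$ within $dL^4$ rounds.*

*Proof.* Let $w=\lceil CL\rceil$. Call a configuration dense if every arc of $w$ cells holds at least two nodes. With high probability, all configurations up to round $N^3$ are dense. We stop the process at the first one that is not.

Follow one copy of the message. When its holder has company, choose one companion. Then follow whichever of the two next steps farther toward $j$ along a shortest arc. Let $Z$ be the distance from the copy to $j$. It changes by at most $2$ per round. While $Z\ge2$, its drift is nonpositive, and the drift is at most $-c$ when the holder has company.

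From a dense configuration, the holder finds company within $w^2$ rounds with probability at least $c$. So over a block of $w^2$ rounds that starts with $Z>3w^2$, the distance falls by at least $c$ in expectation and changes by at most $2w^2$. By Azuma's inequality, $Z\le3w^2$ is reached within $Cd$ blocks, except with probability $e^{-cd/w^4}$.

The current holder then meets $j$ within $w^4$ rounds with probability at least $c$. If it does not, then $Z\le5w^4\le d$ and we start again. After $CL$ attempts, which take at most $CdL^3$ rounds, the failure probability is below $N^{-10}$. Take a union bound over $i$, $j$ and $k$. ∎

**Lemma 7.** *With high probability, the following statements hold.*

(a) *No cell ever holds more than $CL$ nodes, and no node moves farther than $C\sqrt{tL}$. A pair meets at most $C\sqrt{\tau L}$ times in any $\tau$ consecutive rounds, and at most $C\sqrt{tL}$ times in all.*

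(b) *For all $a$ and $s$, we have $c\ell\le|\mathcal R_a^s\cap\mathcal R_{a+1}^s|\le|\mathcal R_a^s|\le C\ell$.*

(c) *Let $m_{ij}$ count the meetings of $i$ and $j$ in a stage $s\ge1$. For all $i,i'\in\mathcal R_a^s$, possibly equal,*
$$\sum_{j\in\mathcal R_a^{s-1}\setminus\{i,i'\}}\min(m_{ij},m_{i'j})\ge c\tau .$$

(d) *Every node has at least $c\tau$ meetings with beacons in Phase 3, and $(1+o(1))\lambda t$ meetings in Phase 4.*

*Proof.* Part (a) follows from Chernoff bounds and Lemma 1. For (b), each node independently belongs to either set with probability of order $\ell/N$.

For (c), condition on the past before stage $s$ and on the paths of $i$ and $i'$. Fix another node $j\in\mathcal R_a^{s-1}$. Let $Y$ count its meetings with $i$ in the second quarter of the stage, and let $Y'$ count its meetings with $i'$ in the last quarter.

The local central limit theorem gives $P^k(z,z')\ge c/\ell$ for $z,z'\in I_a$ and $\tau/5\le k\le\tau$. Hence $EYY'\ge c\tau$. By (3), $EY^4$ and $EY'^4$ are at most $C\tau^2$. Since $YY'=\min(Y,Y')\max(Y,Y')$, Cauchy–Schwarz gives $E\min(Y,Y')^2\ge c\tau$. The Paley–Zygmund inequality then gives $\Pr(\min(Y,Y')\ge c\ell)\ge c$. These events are independent over at least $c\ell$ nodes $j$. A Chernoff bound and a union bound prove (c).

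For (d), every cell lies in the middle segment of some arc. By reversibility, a node is a beacon and ends Phase 1 in a given cell with probability at least $c/N$. This bound persists in later rounds, because $P$ is doubly stochastic.

Given the path of $i$, its number of meetings with beacons is thus a sum of independent terms with total mean at least $c\tau$. By Lemma 1, these terms can be truncated at $C\sqrt{\tau L}$ with negligible loss, and a Chernoff bound applies.

Finally, the phases other than Phase 4 take
$$O\big(J\tau+\ell\sqrt L\,F+NF/\ell+NL^4\big)=o(t)$$
rounds. So Phase 4 lasts $t-o(t)$ rounds, and its count follows from Lemmas 1 and 2. ∎

*Proof of Theorem 3.* Fix paths that satisfy Lemma 7, and Lemma 6 for $d=\sqrt t\,L$ and for $d=N$.

*Communication.* The final residents of adjacent arcs remain within distance $\sqrt t\,L$ of each other. So every required flood of Phase 2 finishes within its slot, and by (b) there are enough slots. Phase 5 also finishes in time.

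A message travels at most $F$ cells during a slot. Hence a node relays messages for $O(F/\ell)=O(L^{11})$ arcs at a time. All other computations use a bounded number of stored values and running sums.

*Virtual clocks.* Each stage multiplies the error vector $(y_i^{a,s}-\theta_i)_i$ by a stochastic matrix and adds fresh noise. By (a) and (c), the entries of this matrix are at most $C\sqrt{L/\tau}$, and any two of its rows have overlap at least $c/L$. Each stage therefore contracts the spread of the mean errors by a factor $1-c/L$. It follows that
$$y_i^{a,J}-\theta_i=\bar e_a+O(\sigma e^{-cL^2})+\eta_i^a,$$
where the first two terms are deterministic and $\eta^a$ is zero-mean noise.

Each average uses at least $c\tau$ measurements. For a given arc, each measurement is used by at most two nodes. So the fresh noise of a stage has covariance at most $(C\sigma^2/\tau)I$.

Let $b\ge0$ be a weight vector with $\|b\|_1\le1$ and entries at most $C\sqrt{L/\tau}$. Propagating $b$ backwards through the stochastic matrices preserves its total mass and keeps its entries at most $C\sqrt{L/\tau}$. Summing over the stages gives
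$$\operatorname{Var}(b^T\eta^a)\le C\omega\|b\|_1,\qquad\omega=\sigma^2J\sqrt L\,\tau^{-3/2}. \tag{12}$$

*Linking.* By (b) and (12), $\operatorname{Var}\Delta_a\le C\omega$. The noise $\eta^a$ depends only on measurements taken inside $I_a$, and each arc intersects at most four others. So every partial sum of the $\Delta_a$ has variance at most
$$C\,\frac N\ell\,\omega\le C\sigma^2\frac{NL^{27.5}}{t^2}=o(\sigma^2/t).$$
The means telescope. Every beacon therefore has mean error $\bar e_1+O(\sigma Ne^{-cL^2})$. Phases 3 and 4 preserve this mean error, and $\bar e_1$ cancels in Phase 5.

*Final variance.* By (a) and (d), the averaging weights in Phases 3 and 4 are at most $C\sqrt{L/\tau}$. The noise that $z_u''$ inherits from earlier phases has three parts.

* The noise of Phase 3 contributes variance at most $C\omega$.
* The terms $\eta^a$ contribute at most $C\omega$, by (12) and the bounded overlap of the arcs.
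* The partial sums enter through a convex combination, and contribute $o(\sigma^2/t)$.

Since $\omega=o(\sigma^2/t)$, all three parts are negligible. The same holds for $z_r''$.

The fresh noises of $u$ and $r$ in Phase 4 each have variance $(1+o(1))\sigma^2/(\lambda t)$. By (a), their covariance is $O(\sigma^2\sqrt{tL}/t^2)$. The output $z_u''-z_r''$ therefore has mean square error $(2+o(1))\sigma^2/(\lambda t)$. ∎

## VII. Conclusion

For independent lazy symmetric random walks, we found the optimal variance of offset and global time estimation on an arbitrary cell graph, including the constants. Motion changes the geometric part of the error from order $R/t$ to order $R/t^2$. On a ring, the slow start of DiSync observed in [1] reflects a limitation of all convex averaging rules, which no choice of gains or switching times within that class removes. An algorithm that links local virtual clocks reaches the optimum in nearly linear time.

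Several questions remain open. The small-memory algorithm is proved only for offsets on the ring. Its logarithmic factors are large, so it establishes attainability and is not yet a practical protocol. On general graphs we attain the optimum only with unrestricted messages. We have not shown that the time $N^{3/2}$ in Theorem 2 is sharp. Biased measurements, drifting skews and waypoint mobility lie outside our model.

## References

[1] C. Liao and P. Barooah, "Accurate distributed time synchronization in mobile wireless sensor networks from noisy difference measurements," arXiv:1412.7888, 2014.

[2] C. Liao and P. Barooah, "Estimation from relative measurements in mobile networks with Markovian switching topology: Clock skew and offset estimation for time synchronization," arXiv:1301.2218, 2013.

[3] R. Karp, J. Elson, D. Estrin, and S. Shenker, "Optimal and global time synchronization in sensornets," CENS technical report, UCLA, 2003.

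[4] A. Giridhar and P. R. Kumar, "Distributed clock synchronization over wireless networks: Algorithms and analysis," *Proc. IEEE CDC*, 2006.

[5] P. Barooah and J. P. Hespanha, "Error scaling laws for linear optimal estimation from relative measurements," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[6] Y. Xiong, N. Wu, Y. Shen, and M. Z. Win, "Cooperative network synchronization: Asymptotic analysis," arXiv:1709.05476, 2017.

[7] O. Feinerman and A. Korman, "Clock synchronization and distributed estimation in highly dynamic networks: An information theoretic approach," arXiv:1504.08247, 2015.

[8] I. Benjamini and J. Hermon, "Rapid social connectivity," arXiv:1608.07621, 2016.

[9] U. von Luxburg, A. Radl, and M. Hein, "Hitting and commute times in large graphs are often misleading," arXiv:1003.1266, 2010.

[10] A. Pettarin, A. Pietracaprina, G. Pucci, and E. Upfal, "Tight bounds on information dissemination in sparse mobile networks," arXiv:1101.4609, 2011.

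[11] M. Grossglauser and D. Tse, "Mobility increases the capacity of ad hoc wireless networks," *IEEE/ACM Trans. Netw.*, vol. 10, 2002.

[12] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941, 2010.

[13] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.*, vol. 40, 2011.

[14] R. Kyng and S. Sachdeva, "Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple," *Proc. IEEE FOCS*, 2016.

[15] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[16] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016, Chapters 2 and 13.

[17] P. Barooah, N. M. da Silva, and J. P. Hespanha, "Distributed optimal estimation from relative measurements for localization and time synchronization," *Proc. DCOSS*, 2006.
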